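\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asu}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{Learning Sparse Classifiers:\\ The Optimal Risk for Every Coefficient Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well $\ell_0$-regularized classifiers estimate a $k$-sparse risk minimizer in $\R^p$ from $n$ samples, when the loss is convex and Lipschitz. Dedieu, Hazimeh and Mazumder proved the worst-case rate $(k/n)\log(p/k)$ for the squared error. We replace this rate by a function of the sorted coefficient magnitudes $a_1\ge\dots\ge a_k$, namely $\Phi=\sigma^2s/n+\sum_{j>s}a_j^2$. Here $\sigma^2$ is a sandwich variance, and $s$ is the last index $j$ at which $a_j^2$ exceeds about $2\sigma^2\log(ep/j)/n$. Under sparse eigenvalue conditions, a penalized estimator attains $\Phi$ up to constants in the risk and in the threshold. It needs neither a smooth loss nor a minimum signal strength. For isotropic problems, including hinge and logistic classification with Gaussian features, it attains $\Phi$ with leading constant one. In the logistic model we prove a matching lower bound for each profile separately: with Gaussian features, knowing the magnitudes in advance does not save any fixed fraction of the sample. We also sharpen the bound for the original cardinality constrained estimator, which pays the logarithm only for coefficients below the threshold.
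\end{abstract}

\noindent\textbf{Keywords:} sparse classification, $\ell_0$ regularization, Lipschitz losses, local minimax risk

\section{Introduction}
We consider linear classification from i.i.d.\ samples $(x_i,y_i)\in\R^p\times\{-1,+1\}$, $i=1,\dots,n$, where $p$ may be much larger than $n$. The loss $f(t;y)$ is convex and $L$-Lipschitz in $t$, as are the hinge and logistic losses. The empirical and population risks are
\[
\cL_n(\beta)=\frac1n\sum_{i=1}^n f(\ip{x_i}{\beta};y_i),\qquad \cL(\beta)=\E\,\cL_n(\beta).
\]
The goal is to estimate a minimizer $\beta^*$ of $\cL$ that has only $k$ nonzero entries.

\citet{dhm} minimize $\cL_n$ subject to $\|\beta\|_0\le k$ and $\|\beta\|\le 2R$, where $R=\|\beta^*\|\ge1$. Their main statistical result (Section 4.2 of that paper) is that the solution $\hat\beta_k$ satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
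\|\hat\beta_k-\beta^*\|^2\lesssim L^2\lambda(k)\max\{1,\kappa(k)^{-2}\}\,\frac{k\log(Rp/k)+\log(1/\delta)}{n},
\end{equation}
where $\kappa(k)$ and $\lambda(k)$ are sparse eigenvalue constants.

The order $(k/n)\log(p/k)$ cannot be improved uniformly over $k$-sparse vectors. However, the vectors that force it are special: their coefficients sit near the limit of detection. We ask what the optimal error is at the other vectors. Let $a_1\ge\dots\ge a_k>0$ be the nonzero magnitudes of $\beta^*$. We call $a=(a_j)$ the \emph{profile} of $\beta^*$. For a noise level $\sigma^2$, specified later, and $c\ge1$, define
\begin{equation}\label{eq:Phi}
s(a;c)=\max\Big\{j\le k:\ a_j^2\ge \frac{c\,\sigma^2\log(ep/j)}{n}\Big\},\qquad
\Phi(a;c)=\frac{\sigma^2s(a;c)}{n}+\sum_{j>s(a;c)}a_j^2,
\end{equation}
with $\max\emptyset=0$. Thus $\Phi$ charges the parametric variance for each detectable coefficient, and the squared size for each of the others. We show that $\Phi$ is the right measure of difficulty, and that $c=2$ is the critical value.

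We always have $\Phi(a;c)\le 2c\sigma^2(k/n)\log(ep/k)$, and $\Phi$ is often much smaller. For example, let half of the coefficients equal $k^{-1/2}$ and half equal $n^{-1/2}$, with $n\gg k\log(p/k)$. Then $\Phi$ has order $k/n$. By contrast, \eqref{eq:source} has order $(k/n)\log(p/k)$. So do the usual oracle bound $\min_j\{(j/n)\log(ep/j)+\sum_{i>j}a_i^2\}$ and any bound that charges a logarithm for each small coefficient.

\medskip\noindent\textbf{Related Work and Contributions:} The closest results fall into three groups.

\medskip\noindent\textbf{Worst-Case Rates:} For Lipschitz losses, the rate $(k/n)\log(ep/k)$ is known for convex estimators of Lasso or Slope type \citep{acl,dedieu,cll}. \citet{ag} obtain it for penalized likelihood in generalized linear models. In Gaussian regression the worst-case constant is known as well \citep{wz,sc,ggwm}. The dependence on $\|\beta^*\|$ in logistic regression \citep{cm} is a separate question, which we do not pursue.

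\medskip\noindent\textbf{Adaptation to Signal Strength:} For least squares, \citet{fz} obtain the rate $(k+m\log(p/k))/n$, where $m$ counts the small coefficients. \citet{nd19,nd20} identifies the sharp minimum signal $\sigma\sqrt{2\log(p/k)/n}$ above which the risk falls to $\sigma^2k/n$, in the Gaussian sequence model and under restricted isometry; see also \citet{zllwy}. Convex penalties do not adapt in this way \citep{bellec}. For non-smooth losses, oracle properties are known under minimum signal conditions \citep{zwwl,twz}. Competing with a rule that knows the whole profile is the aim of empirical Bayes theory in the Gaussian sequence model \citep{jz}. We are not aware of a result of that kind for high-dimensional classification.

\medskip\noindent\textbf{Techniques:} Our penalty and the weighted union bound behind it come from Gaussian model selection \citep{bm,abdj,wz}. We split the excess loss into a linear term and a nonnegative remainder, as in \citet{mendelson} and \citet{cly}, and control the remainder with an inequality of \citet{haussler}. The lower bound adapts the classical independent-block prior \citep[see][]{sc} to blocks of unequal size.

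\medskip\noindent\textbf{Our Contributions:}
\begin{itemize}
\item For the estimator of \citet{dhm}, we replace $k\log(Rp/k)$ in \eqref{eq:source} by $k+m\log(ep/k)$, where $m$ counts the coefficients below the sharp threshold. The norm constraint becomes optional, unbounded features are allowed, and the variance of the score replaces $L^2\lambda(k)$ (Theorem~\ref{thm:con}).
\item A penalized estimator that does not know $k$ attains $\Phi$ up to constants, non-asymptotically and for correlated features (Theorem~\ref{thm:pen}).
\item For isotropic problems, the same estimator has risk at most $(1+o(1))\Phi(a;2+2\eps)$ (Theorem~\ref{thm:exact}). This covers the hinge loss.
\item In the logistic model, no estimator has maximal risk below $(1-o(1))\Phi(a;2-\eps)$ over a shrinking neighborhood of any given profile (Theorem~\ref{thm:lower} and Corollary~\ref{cor}).
\end{itemize}

\subsection{Preliminaries and Notation}
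We write $\|\cdot\|$ for the Euclidean norm, $[p]=\{1,\dots,p\}$, and $e_j$ for the coordinate vectors. For $U\subset[p]$, the vector $z_U\in\R^p$ agrees with $z$ on $U$ and vanishes elsewhere. We fix an integer $K$ with $1\le k\le K\le p$, and call a vector \emph{sparse} if it has at most $2K$ nonzeros. Let
\[
\ell_j=\log(ep/j),\qquad \Pi(j)=\ell_1+\dots+\ell_j,\qquad \Pi(0)=0 .
\]
The sequence $j\ell_j$ increases on $[p]$, and $\Pi(j)\le j\ell_j+j\le 2j\ell_j$. The letter $C$ denotes a universal constant, while $C_\eps$ and $A_\eps$ depend only on their subscript. These constants may change from line to line.

\subsection{Estimators Considered}
Let $\mathcal B$ be a closed ball that is centered at the origin and contains $\beta^*$. The choice $\mathcal B=\R^p$ is allowed in Section~\ref{sec:bounds}. We study
\begin{align}
\hat\beta_k&\in\argmin\big\{\cL_n(\beta):\ \|\beta\|_0\le k,\ \beta\in\mathcal B\big\},\label{eq:con}\\
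\hat\beta&\in\argmin\Big\{\cL_n(\beta)+\frac{\gamma v}{2\kappa n}\,\Pi(\|\beta\|_0):\ \|\beta\|_0\le K,\ \beta\in\mathcal B\Big\}.\label{eq:pen}
\end{align}
Here $\gamma>2$ is a tuning constant, and $v,\kappa$ are defined below. Problem~\eqref{eq:pen} selects one point on the path of cardinality constrained solutions.

\section{Statistical Properties: Error Bounds}\label{sec:bounds}
Section~\ref{sec:asu} states the assumptions and compares them with those behind \eqref{eq:source}. Section~\ref{sec:main} gives the non-asymptotic bounds. All proofs are in the appendix.

\subsection{Assumptions}\label{sec:asu}
\textbf{Loss Function.} The loss need not be differentiable.
\begin{asu}\label{a:loss}
The map $t\mapsto f(t;y)$ is convex and $L$-Lipschitz. It has a subgradient $\psi=\psi(x,y)$ at $t=\ip{x}{\beta^*}$ such that $\E[\psi x]=0$.
\end{asu}

\noindent\textbf{Features and Score.} We ask for exponential tails in sparse directions.
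\begin{asu}\label{a:tail}
There are $\lambda,v>0$ such that every sparse unit vector $z$ satisfies
\[
\text{(i)}\ \ \E\exp\big(|\ip xz|/\sqrt\lambda\big)\le e,\qquad\qquad \text{(ii)}\ \ \E\big[\psi^2\ip xz^2\big]\le v .
\]
\end{asu}

\noindent\textbf{Restricted Curvature.} Curvature is needed only near $\beta^*$.
\begin{asu}\label{a:curv}
There are $\kappa,r>0$ such that $\cL(\beta^*+z)-\cL(\beta^*)\ge\frac\kappa2\|z\|^2$ for every sparse $z$ with $\|z\|\le r$.
\end{asu}
We set
\[
\sigma^2=v/\kappa^2,\qquad G=\max\{1,L\sqrt{\lambda/v}\}.
\]
Assumption~\ref{a:tail}(i) gives $\E|\ip xz|\le\sqrt\lambda$ and $\E\ip xz^2\le4\lambda$. By the Lipschitz property, it follows that $\kappa r\le 2L\sqrt\lambda$.

\medskip\noindent\textbf{Growth Condition.}
\begin{asu}\label{a:n}
For $A>0$ and $\delta\in(0,1/2)$, Assumption~\ref{a:n}$(A,\delta)$ means that
\[
n\ge A\max\{\sigma^2/r^2,\,G^6\}\,\big(K\ell_K+\log(1/\delta)\big).
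\]
\end{asu}

The setting of \citet{dhm} is a special case, with $K=k$. They assume $n^{-1}\sum_i\ip{x_i}{z}^2\le\lambda(k)$ almost surely for sparse unit vectors $z$. Since the samples are i.i.d., this forces $\ip xz^2\le\lambda(k)$ almost surely. Hence Assumptions~\ref{a:loss}--\ref{a:curv} hold with
\[
\lambda=\lambda(k),\qquad v=L^2\lambda(k),\qquad \kappa=\kappa(k)/2,
\]
and with $r$ equal to their radius $r(k)$. Then $G=1$, $\sigma^2=4L^2\lambda(k)/\kappa(k)^2$ and $\sigma^2/r^2\ge1/4$. So Assumption~\ref{a:n} is their growth condition, with a different numerical constant and with $\log(ep/k)$ in place of $\log(Rp/k)$.

\subsection{Main Results}\label{sec:main}
We start with a restricted strong convexity inequality in which only variables outside a reference set cost a logarithm. Fix $S\subset\Supp(\beta^*)$ and let $s=|S|$. For $T\subset[p]$ with $|T|\le K$, put
\begin{equation}\label{eq:w}
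q(T)=|T\setminus S|,\qquad w(T)=\Pi(s+q(T))-\Pi(s),\qquad V_T=\operatorname{span}\big(\{\beta^*\}\cup\{e_j: j\in S\cup T\}\big).
\end{equation}
Every vector in $V_T$ is sparse.

\begin{theorem}\label{thm:rsc}
Let $\eta\in(0,1/10]$, and let Assumptions~\ref{a:loss}--\ref{a:curv} and \ref{a:n}$(A_\eta,\delta)$ hold. With probability at least $1-\delta$, for all $|T|\le K$ and all $z\in V_T$ with $\|z\|\le r$,
\begin{multline*}
\frac2\kappa\big(\cL_n(\beta^*+z)-\cL_n(\beta^*)\big)\ge\eta\|z\|^2+(1-4\eta)\|z_S\|^2\\
-\frac{\sigma^2}{n}\Big\{(2+11\eta)\,w(T)+C_\eta\big(s+q(T)+\log(1/\delta)\big)\Big\}.
\end{multline*}
\end{theorem}

The constrained estimator can take in a false variable only by dropping a true one. Theorem~\ref{thm:rsc} shows that such an exchange does not pay when the dropped coefficient is above the threshold. This yields the following improvement of \eqref{eq:source}.

\begin{theorem}\label{thm:con}
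Let $\eps\in(0,1]$ and $K=k$, and let Assumptions~\ref{a:loss}--\ref{a:curv} and \ref{a:n}$(A_\eps,\delta)$ hold. Let $m$ be the number of $j\le k$ with $a_j^2<(2+\eps)\sigma^2\ell_k/n$. With probability at least $1-\delta$, every solution of \eqref{eq:con} satisfies
\[
\|\hat\beta_k-\beta^*\|^2\le C_\eps\,\sigma^2\,\frac{k+m\log(ep/k)+\log(1/\delta)}{n}.
\]
\end{theorem}

In the worst case $m=k$, this is \eqref{eq:source} without $R$. As soon as $m\le k/\ell_k$, it is the rate for a known support. It still charges a full logarithm for a small coefficient, however tiny. The penalized estimator removes that charge.

\begin{theorem}\label{thm:pen}
Let $\eps\in(0,1]$, $\gamma\ge2+\eps$ and $p\ge A_\eps K$, and let Assumptions~\ref{a:loss}--\ref{a:curv} and \ref{a:n}$(A_\eps\gamma,\delta)$ hold. Put $s=s(a;(1+\eps)\gamma)$, and let $\bar\beta$ keep the $s$ entries of $\beta^*$ of largest magnitude. With probability at least $1-\delta$, every solution of \eqref{eq:pen} satisfies
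\[
\|\hat\beta-\beta^*\|^2\le C_\eps\left[\frac{\sigma^2(\gamma s+\log(1/\delta))}{n}+\min\Big\{\frac{\cL(\bar\beta)-\cL(\beta^*)}{\kappa},\ \frac{\gamma\sigma^2}{n}\sum_{j=s+1}^k\ell_j\Big\}\right].
\]
In particular, if $\cL(\beta^*+z)-\cL(\beta^*)\le\frac\Lambda2\|z\|^2$ for sparse $z$, then
\[
\|\hat\beta-\beta^*\|^2\le C_\eps\left[\Big(\gamma+\frac\Lambda\kappa\Big)\Phi\big(a;(1+\eps)\gamma\big)+\frac{\sigma^2\log(1/\delta)}{n}\right].
\]
\end{theorem}

For the logistic loss one may take $\Lambda=\lambda$. The second term in the minimum preserves the worst-case rate when there is no upper bound on the curvature. Since any $\gamma\ge2+\eps$ is allowed, tuning requires only an upper bound on $v/\kappa$.

\section{Statistical Properties: Exact Risk and Lower Bounds}\label{sec:exact}
We now determine the constants. We consider a sequence of problems indexed by $n\to\infty$, in which $p$, $k$, $K$ and the distribution may vary.

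\subsection{Assumptions}
Let $u=\beta^*/\|\beta^*\|$ and $z^\perp=z-\ip uz u$. Even with standard Gaussian features, the curvature along $u$ differs from the curvature in the other directions. The next assumption allows for this, and replaces Assumptions~\ref{a:tail}(ii), \ref{a:curv} and \ref{a:n}.

\begin{asu}\label{a:iso}
Assumptions~\ref{a:loss} and \ref{a:tail}(i) hold with fixed $L,\lambda$. Moreover $p/K\to\infty$, $K\ell_K/n\to0$ and $\|\beta^*\|\to R\in(0,\infty)$. There are fixed $\kappa,\kappa_1,v>0$ such that:
\begin{enumerate}
\item[(i)] for every sequence of sparse vectors with $\|z\|\to0$,
\[
\cL(\beta^*+z)-\cL(\beta^*)=(1+o(1))\Big(\frac\kappa2\|z^\perp\|^2+\frac{\kappa_1}{2}\ip uz^2\Big);
\]
\item[(ii)] for every sequence of sparse unit vectors with $\ip uz\to0$, we have $\E[\psi^2\ip xz^2]\le v+o(1)$.
\end{enumerate}
\end{asu}
As before, $\sigma^2=v/\kappa^2$. Table~\ref{tab} gives two examples with $x\sim N(0,I_p)$, which are verified in Appendix~\ref{app:ex}. Throughout, $\varphi(t)=\log(1+e^t)$ and $Z\sim N(0,1)$.

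\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Loss & $\Pb(y=1\mid x)$ & $v$ & $\kappa$ & $\kappa_1$\\
\midrule
Logistic & $\varphi'(\ip{x}{\beta^*})$ & $\E\varphi''(RZ)$ & $\E\varphi''(RZ)$ & $\E[Z^2\varphi''(RZ)]$\\
Hinge & $\varphi'(b\ip xu)$ & $\Pb(RY<1)$ & $g(1/R)/R$ & $g(1/R)/R^3$\\
\bottomrule
\end{tabular}
\caption{Constants for standard Gaussian features. In the second row, $b>0$ is fixed, $Y=y\ip xu$ has density $g$, and $R$ minimizes $\alpha\mapsto\E(1-\alpha Y)_+$.}\label{tab}
\end{table}

\subsection{Main Results}
\begin{theorem}\label{thm:exact}
Let Assumption~\ref{a:iso} hold and fix $\eps\in(0,1]$. Let $\hat\beta$ be a measurable solution of \eqref{eq:pen}, where $\gamma=2+\eps$ and $\mathcal B$ has a fixed finite radius larger than $R$. If $n\Phi(a;2+2\eps)\to\infty$, then
\[
\E\|\hat\beta-\beta^*\|^2\le(1+o(1))\,\Phi(a;2+2\eps).
\]
If $n\Phi(a;2+2\eps)$ stays bounded, the risk is $O(1/n)$.
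\end{theorem}

For the converse, let $\Theta(a)$ be the set of vectors with $k$ nonzeros whose profile $a'$ satisfies
\[
|a_j'/a_j-1|\le\ell_k^{-1/4}\qquad\text{for all } j\le k.
\]
An estimator designed for $\Theta(a)$ knows every magnitude up to a factor $1+o(1)$.

\begin{theorem}\label{thm:lower}
Consider the model $\Pb_\beta(y=1\mid x)=\varphi'(\ip x\beta)$, where the law of $x$ does not depend on $\beta$ and $\max_i\E\ip{x}{e_i}^2=O(1)$. Suppose $p/k\to\infty$, $k\ell_k/n\to0$ and $\|a\|\to R\in(0,\infty)$. Let $\sigma>0$ be a constant such that
\begin{equation}\label{eq:fisher}
\max_{i\le p}\E\big[\varphi''(\ip x\beta)\ip{x}{e_i}^2\big]\le\sigma^{-2}+o(1)\qquad\text{whenever }\|\beta\|\to R.
\end{equation}
Then, for each fixed $\eps\in(0,1]$ and with the infimum taken over all estimators,
\[
\inf_{\tilde\beta}\sup_{\beta\in\Theta(a)}\E_\beta\|\tilde\beta-\beta\|^2\ge(1-o(1))\,\Phi(a;2-\eps).
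\]
\end{theorem}

If the features have second moments at most one, then \eqref{eq:fisher} holds with $\sigma^2=4$, whatever their correlations. So for well-conditioned logistic models, the benchmark in Theorem~\ref{thm:pen} is optimal at every profile, up to constant factors in the risk and the sample size. Also, taking $m<k$ coefficients equal to $\sigma\sqrt{\ell_k/n}$ and the rest equal to $R/\sqrt{k-m}$ shows that the order $k+m\ell_k$ in Theorem~\ref{thm:con} cannot be reduced. For standard Gaussian features, the constants match too.

\begin{cor}\label{cor}
In the setting of Theorem~\ref{thm:lower}, let $x\sim N(0,I_p)$ and $\sigma^{-2}=\E\varphi''(RZ)$. Suppose $p/K\to\infty$, $K\ell_K/n\to0$ and $n\Phi(a;2-\eps)\to\infty$. The estimator of Theorem~\ref{thm:exact}, with the logistic loss, satisfies
\[
(1-o(1))\,\Phi(a;2-\eps)\le\inf_{\tilde\beta}\sup_{\Theta(a)}\E_\beta\|\tilde\beta-\beta\|^2\le\sup_{\Theta(a)}\E_\beta\|\hat\beta-\beta\|^2\le(1+o(1))\,\Phi(a;2+3\eps).
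\]
\end{cor}

The two ends agree asymptotically whenever $s(a;2-\eps)=s(a;2+3\eps)$. For an arbitrary profile, $\Phi(a;2+3\eps)$ at sample size $\lceil n(2+3\eps)/(2-\eps)\rceil$ is at most $\Phi(a;2-\eps)$ at sample size $n$. Thus $\hat\beta$ with $(1+O(\eps))n$ samples does as well as the best estimator that has $n$ samples and is told the profile. In this model $v=\kappa$, so the penalty is $(1+\eps/2)\Pi(\|\beta\|_0)/n$ and involves no unknown quantity.

\section{Conclusion}
We replaced the worst-case rate for $\ell_0$-regularized classification by the profile-dependent risk $\Phi$. We proved that $\Phi$ is attained for convex Lipschitz losses, and that it is optimal in the logistic model, including the leading constant for Gaussian features.

Three questions remain. Like \eqref{eq:source}, our upper bounds concern global minimizers, and we make no claim about running time. The exact constant for correlated features is open. Finally, we have not resolved the risk at a fixed sample size for profiles concentrated within a factor $1+o(1)$ of the threshold.

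\appendix
\section{Proofs and Technical Details}

\subsection{Normalization and a Useful Proposition}
This subsection uses only Assumptions~\ref{a:loss} and \ref{a:tail}(i). The numbers $\kappa,v>0$ serve as normalizing constants, so the results apply in both Sections~\ref{sec:bounds} and~\ref{sec:exact}. Let $P_n$ and $P$ denote the empirical and population averages, and let $\pi_V$ be the orthogonal projection onto a subspace $V$. Set
\[
\rho=\frac{\sigma}{\sqrt n},\qquad \theta=\frac{\beta^*}{\rho},\qquad \xi=-\frac1{\sqrt{nv}}\sum_{i=1}^n\psi(x_i,y_i)x_i,\qquad W_h=\frac{|\ip xh|}{\sqrt\lambda},
\]
\[
\Delta_n(h)=\frac{2n\kappa}{v}\big(\cL_n(\beta^*+\rho h)-\cL_n(\beta^*)\big),\qquad \Delta(h)=\E\Delta_n(h).
\]
In these units the penalty in \eqref{eq:pen} is $\gamma\Pi(\|\beta\|_0)$. Define the remainder
\[
b_h(x,y)=\frac{2n\kappa}{v}\Big[f(\ip{x}{\beta^*+\rho h};y)-f(\ip{x}{\beta^*};y)-\rho\psi\ip xh\Big].
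\]
Since $\kappa\rho=\sqrt{v/n}$, Assumption~\ref{a:loss} gives
\begin{equation}\label{eq:dec}
\Delta_n(h)=P_nb_h-2\ip\xi h,\qquad Pb_h=\Delta(h),\qquad 0\le b_h\le4G\sqrt n\,W_h .
\end{equation}
The two lemmas below control the two terms of $\Delta_n$. In both, $V$ is a fixed subspace consisting of sparse vectors, and $\eta\in(0,1)$.

\begin{lemma}\label{lem:score}
Suppose $\E[\psi^2\ip xz^2]\le\varsigma v$ for all unit vectors $z\in V$, where $\varsigma\ge1$. If $t\ge0$ and $n\ge A_\eta G^6(\dim V+t)$, then with probability at least $1-e^{-t}$,
\[
\|\pi_V\xi\|^2\le\varsigma\big((2+\eta)t+C_\eta\dim V\big).
\]
\end{lemma}
\begin{proof}
Replacing $v$ by $\varsigma v$ does not increase $G$, so we may assume $\varsigma=1$. Choose $\eta'\in(0,1)$ with $2(1-\eta')^{-3}=2+\eta$. For a unit vector $z\in V$, the variable $X=-\psi\ip xz/\sqrt v$ has mean zero and variance at most one, and $|X|\le GW_z$. Hence, for $0\le\alpha\le1/(2G)$,
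\[
\E e^{\alpha X}\le1+\frac{\alpha^2}{2}+\frac{\alpha^3}{6}\E\big[|X|^3e^{\alpha|X|}\big]\le1+\frac{\alpha^2}{2}+CG^3\alpha^3 .
\]
Chernoff's bound with $\alpha=\tau/\sqrt n$ gives $\Pb(\ip\xi z\ge\tau)\le e^{-(1-\eta')\tau^2/2}$, provided $n\ge C_\eta G^6\tau^2$.

The unit sphere of $V$ has an $\eta'$-net with at most $(3/\eta')^{\dim V}$ points. The maximum of $\ip\xi z$ over this net is at least $(1-\eta')\|\pi_V\xi\|$. A union bound with $\tau^2=2(t+\dim V\log(3/\eta'))/(1-\eta')$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:rem}
If $d\ge\max\{1,\dim V\}$ and $n\ge A_\eta G^6d$, then with probability at least $1-4e^{-d}$,
\[
|P_nb_h-\Delta(h)|\le\eta\big(\Delta(h)+\|h\|^2+d\big)\qquad\text{for all }h\in V\text{ with }\|h\|\le n.
\]
\end{lemma}
\begin{proof}
We use the following relative deviation inequality \citep{haussler,lls}. Let a class of $[0,1]$-valued functions have pseudo-dimension at most $D$, where $D\ge1$. Let $\alpha\in(0,1)$, $\nu\in(0,1/2]$ and $t\ge1$ satisfy $n\nu\ge C_\alpha(D\log(1/\nu)+t)$. Then with probability at least $1-e^{-t}$, every $g$ in the class satisfies
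\begin{equation}\label{eq:haussler}
|P_ng-Pg|\le\alpha(P_ng+Pg+\nu).
\end{equation}
Our classes are continuous in $h$, so no measurability issue arises.

For an integer $0\le i\le\lceil\log_2n\rceil$, put
\[
\varrho=2^i\sqrt d,\qquad d_i=d+i\le\varrho^2,\qquad \chi=d_i/n,\qquad H=8G\sqrt n\,\varrho,\qquad M=H\log(1/\chi).
\]
Since $i\le3\sqrt n$, we have $G^3\chi\le A_\eta^{-1}+3A_\eta^{-1/2}$. So $G^3\chi$ can be made as small as needed.

\textbf{Step 1: the truncated part.} Fix $(x,y)$ and a level $\tau$. Since $b_h$ is a convex function of $\ip xh$, the set $\{h\in V:b_h\wedge M\le\tau\}$ is described by at most two affine inequalities in $h$. Let $D_0=\dim V+1$. By Sauer's lemma, $N\ge D_0$ triples $(x,y,\tau)$ produce at most $(2eN/D_0)^{D_0}$ patterns as $h$ varies. This is less than $2^N$ for $N=5D_0$. So the class $\{(b_h\wedge M)/M:h\in V\}$ has pseudo-dimension at most $10d$.

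Apply \eqref{eq:haussler} with $\alpha=\eta/4$, $t=d_i$ and $\nu=C_\eta\chi\log(1/\chi)$. With probability at least $1-e^{-d_i}$,
\[
|(P_n-P)(b_h\wedge M)|\le\eta\Delta(h)+C_\eta H\chi\log^2(1/\chi)\qquad\text{for all }h\in V.
\]

\textbf{Step 2: the tail.} Let $\mathcal N$ be a $1/2$-net of the unit sphere of $V$ with at most $5^d$ points. The ball of radius $\varrho$ in $V$ lies in the convex hull of $2\varrho\mathcal N$. By \eqref{eq:dec} and convexity, for $\|h\|\le\varrho$,
\[
P_n(b_h-M)_+\le H\max_{z\in\mathcal N}P_n\big(W_z-\log(1/\chi)\big)_+,
\]
and the same holds with $P$ in place of $P_n$. Assumption~\ref{a:tail}(i) gives $\E\exp\{(W_z-\log(1/\chi))_+\}\le1+e\chi$. Hence $P(b_h-M)_+\le eH\chi$. By Chernoff's bound, the right side of the display exceeds $6H\chi$ with probability at most $5^de^{(e-6)d_i}\le e^{-d_i}$.

\textbf{Step 3: combining the scales.} We have $H\chi\le8G\sqrt\chi\,\varrho^2$ and $\sqrt\chi\log^2(1/\chi)\le C\chi^{1/3}$. On the two events above, for $\|h\|\le\varrho$,
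\[
|P_nb_h-\Delta(h)|\le\eta\Delta(h)+C_\eta(G^3\chi)^{1/3}\varrho^2\le\eta\Delta(h)+\eta\varrho^2/4 .
\]
The failure probabilities sum over $i$ to at most $4e^{-d}$. Given $h$, take the least $i$ with $\|h\|\le\varrho$. Then $\varrho^2\le4\|h\|^2+d$, and the lemma follows.
\end{proof}

We now make these bounds uniform in $T$. With $S$ and the notation of \eqref{eq:w}, let
\[
V_T'=\{h\in V_T:h_S=0\},\qquad d_T=w(T)+s+t+3 .
\]
For $t\ge1$ we have $\dim V'_T\le q(T)+1$ and $\dim V_T\le d_T\le4(K\ell_K+t)$.

\begin{prop}\label{prop}
Let $\eta\in(0,1/10]$, $t\ge1$, $\varsigma\ge1$ and $n\ge A_\eta G^6(K\ell_K+t)$. Suppose $\E[\psi^2\ip xz^2]$ is at most $\varsigma v$ for all sparse unit vectors $z$, and at most $(1+\eta/10)v$ for those with $z_S=0$. With probability at least $1-e^{-t}$, the following hold for all $|T|\le K$:
\begin{enumerate}
\item[(a)] $\|\pi_{V_T}\xi\|^2\le C\varsigma\,d_T$;
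\item[(b)] $\|\pi_{V_T'}\xi\|^2\le(2+\eta)w(T)+C_\eta(s+q(T)+t)$;
\item[(c)] $|P_nb_h-\Delta(h)|\le\eta(\Delta(h)+\|h\|^2+d_T)$ for all $h\in V_T$ with $\|h\|\le n$.
\end{enumerate}
\end{prop}
\begin{proof}
The statements depend on $T$ only through $U=T\setminus S$. For each $U$, apply Lemma~\ref{lem:score} to $V_T$ and to $V_T'$, with parameter $\eta/2$ and level $d_T$. Apply Lemma~\ref{lem:rem} to $V_T$ with $d=d_T$. The three bounds fail with probability at most $6e^{-d_T}$. Moreover,
\[
\sum_{U\subset S^c}e^{-w(U)}\le\sum_{q\ge0}\frac{p^q}{q!}\,\frac{(s+q)!}{s!\,(ep)^q}=\sum_{q\ge0}\binom{s+q}{q}e^{-q}=(1-e^{-1})^{-(s+1)}\le e^{(s+1)/2}.
\]
So the total failure probability is at most $6e^{-5/2}e^{-t}\le e^{-t}$.
\end{proof}

If $h\in V_T$, then $h_S\in V_\emptyset$ and $h_{S^c}\in V_T'$. Hence, for any $\alpha,\alpha'>0$,
\begin{equation}\label{eq:young}
2\ip\xi h\le\alpha\|h_S\|^2+\alpha^{-1}\|\pi_{V_\emptyset}\xi\|^2+\alpha'\|h_{S^c}\|^2+(\alpha')^{-1}\|\pi_{V_T'}\xi\|^2 .
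\end{equation}

\subsection{Proof of Theorem~\ref{thm:rsc}}
\begin{proof}
Work on the event of Proposition~\ref{prop}, with $\varsigma=1$ and $t=\max\{1,\log(1/\delta)\}\le2\log(1/\delta)$. Let $h=z/\rho$. Then $\|h\|\le r/\rho\le2G\sqrt n\le n$, and Assumption~\ref{a:curv} gives $\Delta(h)\ge\|h\|^2$. By \eqref{eq:dec} and (c),
\[
\Delta_n(h)\ge(1-2\eta)\|h\|^2-\eta d_T-2\ip\xi h .
\]
Apply \eqref{eq:young} with $\alpha=\eta$ and $\alpha'=1-3\eta$, and then use (a) and (b). Since $(2+\eta)/(1-3\eta)\le2+10\eta$, we obtain
\begin{equation}\label{eq:rsc}
\Delta_n(h)\ge\eta\|h\|^2+(1-4\eta)\|h_S\|^2-(2+11\eta)w(T)-C_\eta(s+q(T)+t).
\end{equation}
Multiplying by $\rho^2$ proves the theorem.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:con} and~\ref{thm:pen}}\label{app:main}
Take $\eta=\eps/30$ and work on the event used above. For the estimator at hand, let $T$ be its support and let $\rho\hat h$ be its difference from $\beta^*$. Then $\hat h\in V_T$. Write $q=q(T)$, $w=w(T)$ and $T_-=S\setminus T$. Note that $\hat h_{T_-}=-\theta_{T_-}$.

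\medskip\noindent\textbf{Localization.} Comparing the estimator with $\beta^*$ gives $\Delta_n(\hat h)\le\gamma\Pi(k)$, where we set $\gamma=0$ for \eqref{eq:con}. Suppose $\|\hat h\|>r/\rho$. Since $\Delta_n$ is convex and $\Delta_n(0)=0$, the same upper bound holds at the point of the segment $[0,\hat h]$ with norm $r/\rho$. Applying \eqref{eq:rsc} there gives
\[
\eta\,nr^2/\sigma^2\le C_\eta(1+\gamma)(K\ell_K+t).
\]
This contradicts Assumption~\ref{a:n} when $A_\eps$ is large. So $\|\hat h\|\le r/\rho$, and \eqref{eq:rsc} applies to $\hat h$.

\begin{proof}[Proof of Theorem~\ref{thm:con}]
Take $S=\Supp(\beta^*)$. Since $|T|\le k$, we have $q\le|T_-|\le k$ and $w\le|T_-|\ell_k$. By the definition of $m$,
\[
\|\hat h_S\|^2\ge\|\theta_{T_-}\|^2\ge(2+\eps)(|T_-|-m)\ell_k .
\]
Also $(1-4\eta)(2+\eps)\ge2+11\eta$. Hence \eqref{eq:rsc} gives
\[
0\ge\Delta_n(\hat h)\ge\eta\|\hat h\|^2-3m\ell_k-C_\eta(2k+t).\qedhere
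\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pen}]
Take $S=\Supp(\bar\beta)$ and $\bar h=-\theta_{S^c}\in V_\emptyset$. We have $|T|=s+q-|T_-|$. Since $\ell_j$ decreases and $\sum_{j\le s}\log(s/j)\le s$,
\begin{equation}\label{eq:pendiff}
\Pi(|T|)-\Pi(s)\ge w-\big[\Pi(s)-\Pi(s-|T_-|)\big]\ge w-|T_-|\ell_s-s,
\end{equation}
where $|T_-|\ell_s$ is read as zero if $s=0$. Both $\bar\beta$ and $\beta^*$ are feasible, so
\begin{equation}\label{eq:basic}
\Delta_n(\hat h)+\gamma\big(\Pi(|T|)-\Pi(s)\big)\le B:=\min\big\{\Delta_n(\bar h),\ \gamma(\Pi(k)-\Pi(s))\big\}.
\end{equation}
Insert \eqref{eq:rsc} and \eqref{eq:pendiff} into \eqref{eq:basic}, and use three facts:
\begin{itemize}
\item By the definition of $s$, $(1-4\eta)\|\theta_{T_-}\|^2\ge(1-4\eta)(1+\eps)\gamma|T_-|\ell_s\ge\gamma|T_-|\ell_s$.
\item The coefficient of $w$ is $\gamma-2-11\eta\ge\eps/2$.
\item Since $w\ge q\ell_{2K}$ and $p\ge A_\eps K$, we have $C_\eta q\le\eps w/4$.
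\end{itemize}
The result is
\begin{equation}\label{eq:apriori}
\eta\|\hat h\|^2+\eps w/4\le B+\gamma s+C_\eta(s+t).
\end{equation}
If $\|\bar h\|\le r/\rho$, then $\|\bar h\|^2\le\Delta(\bar h)$, and (a) and (c) give $\Delta_n(\bar h)\le3\Delta(\bar h)+C(s+t)$. If $\|\bar h\|>r/\rho$, then convexity gives $\Delta(\bar h)\ge r^2/\rho^2\ge\|\hat h\|^2$. In both cases,
\[
\|\hat h\|^2\le C_\eps\big[\gamma s+t+\min\{\Delta(\bar h),\ \gamma(\Pi(k)-\Pi(s))\}\big].
\]
Multiply by $\rho^2$ and use $\rho^2\Delta(\bar h)=2(\cL(\bar\beta)-\cL(\beta^*))/\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
In this proof, constants may depend on $\eps$, on the radius of $\mathcal B$, and on the fixed quantities in Assumption~\ref{a:iso}. Let $s=s(a;2+2\eps)$, and let $S$ index the $s$ largest magnitudes of $\beta^*$. We keep the notation $T,T_-,q,w,\hat h,\bar h$ of Appendix~\ref{app:main}, and set $\hat\theta=\hat\beta/\rho$. Define
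\[
F=\Phi(a;2+2\eps)/\rho^2=s+\|\theta_{S^c}\|^2\le8k\ell_k .
\]
Then $F=o(n)$ and $F=o(p)$. In particular $\|u_{S^c}\|\to0$, so $F\ge s\ge1$ for large $n$. Put
\[
\omega=\kappa_1/\kappa,\qquad c_0=\min\{1,\omega\},\qquad Q(h)=\|h^\perp\|^2+\omega\ip uh^2\ge c_0\|h\|^2 .
\]
Choose $r_n\to0$ with $nr_n^2/(K\ell_K+\log n)\to\infty$. By Assumption~\ref{a:iso}(i), $\Delta(h)=(1+o(1))Q(h)$ uniformly over sparse $h$ with $\|h\|\le r_n/\rho$.

A unit vector $z$ with $z_S=0$ has $|\ip uz|\le\|u_{S^c}\|\to0$. So by Assumption~\ref{a:iso}(ii), Proposition~\ref{prop} applies with $\varsigma=4G^2$, for each fixed $\eta$, all large $n$, and all $1\le t\le2\log n$.

\textbf{Step 1: the order of the error.} Let $\mu=\eps/30$ and $\eta=c_0\mu/4$, and work on the event of Proposition~\ref{prop}. By (a) and (c), we have $\Delta_n(h)\ge\frac{c_0}{2}\|h\|^2-Cd_T$ for $h\in V_T$ with $\|h\|\le r_n/\rho$. The localization argument then gives $\|\hat h\|\le r_n/\rho$.

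For any $U\subset[p]$, we have $\|h_U\|\le\|h^\perp\|+|\ip uh|\,\|u_U\|$, and hence
\[
\|h_U\|^2\le\big(1+\|u_U\|^2/\omega\big)Q(h).
\]
Take $U=S^c\cup T_-$. Since $\|\beta^*_{T_-}\|\le r_n$, we have $\|u_U\|\to0$. Therefore, for large $n$,
\[
(1-\eta)\Delta(\hat h)\ge\mu c_0\|\hat h\|^2+(1-2\mu)\big(\|\hat h_{S^c}\|^2+\|\theta_{T_-}\|^2\big).
\]
Combine this with (a)--(c) and \eqref{eq:young}, taking $\alpha=\eta$ and $\alpha'=1-2\mu$:
\[
\Delta_n(\hat h)\ge\tfrac12\mu c_0\|\hat h\|^2+(1-2\mu)\|\theta_{T_-}\|^2-(2+11\mu)w-C(s+q+t).
\]
We have $(1-2\mu)(2+2\eps)\ge\gamma$ and $\gamma-2-11\mu\ge\eps/2$. So the derivation of \eqref{eq:apriori} goes through with this inequality in place of \eqref{eq:rsc}. Since $\|\bar h\|^2\le F$, parts (a) and (c) also give $\Delta_n(\bar h)\le C(F+t)$. We conclude that
\begin{equation}\label{eq:order}
\Pb\big(\|\hat h\|^2+w>C(F+t)\big)\le e^{-t},\qquad 1\le t\le2\log n .
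\end{equation}
As $\mathcal B$ is bounded, $\|\hat h\|^2\le Cn$ always. Integrating \eqref{eq:order} gives $\E\|\hat h\|^4=O(F^2)$. This proves the last assertion of the theorem. From now on, $F\to\infty$.

Since $q\ell_{2K}\le w$ and $|T_-|\ell_k\le\|\hat h\|^2$, the bound \eqref{eq:order} also yields
\begin{equation}\label{eq:few}
q+|T_-|=o_P(F).
\end{equation}

\textbf{Step 2: a competitor with the desired risk.} Define
\[
\zeta=\theta+\xi,\qquad T_+=\{j\in T\setminus S:|\xi_j|\ge|\theta_j|\},\qquad T'=(T\cup S)\setminus T_+,\qquad h'=\zeta_{T'}-\theta .
\]
Then $T'\subset\Supp(\beta^*)$ and $h'\in V_T$. By the choice of $T_+$,
\[
\|h'\|^2\le\|\xi_S\|^2+\|\theta_{S^c}\|^2 .
\]
Assumption~\ref{a:tail}(i) gives $\max_j\E\xi_j^4=O(1)$, so $\E\|h'\|^4=O(F^2)$. At most $\sqrt F$ indices have $u_j^2>F^{-1/2}$. For the other indices, $\E\xi_j^2\le1+o(1)$ uniformly, by Assumption~\ref{a:iso}(ii). Hence $\E\|h'\|^2\le(1+o(1))F$.

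The fourth moment bounds make $\|\hat h-h'\|^2/F$ uniformly integrable. By Minkowski's inequality, it therefore suffices to prove
\begin{equation}\label{eq:goal}
\|\hat h-h'\|^2=o_P(F).
\end{equation}

\textbf{Step 3: reduction to a sum of squares.} Part (c) holds for arbitrarily small $\eta$, and $w=O_P(F)$. So every random $h\in V_T$ with $\|h\|^2=O_P(F)$ satisfies
\begin{equation}\label{eq:quad}
\Delta_n(h)=Q(h)-2\ip\xi h+o_P(F).
\end{equation}
For such $h$, part (a) gives $\ip\xi h=O_P(F)$. Also $\beta^*+\rho h\in\mathcal B$ with probability tending to one.

We claim that $\ip uh^2=o_P(F)$ for $h=h'$ and for $h=\hat h$. For the first,
\[
\ip{u}{h'}=\ip{u_S}{\xi}+\ip{u_{S^c}}{h'}=O_P(1)+o_P(\sqrt F).
\]
For the second, let $\tau=\|\theta\|/(\|\theta\|+\ip{u}{\hat h})$. Since $\|\theta\|^2$ has order $n$, we have $\tau=1+o_P(1)$. The vector $\tau\hat\theta$ has support $T$, and $\tau\hat\theta-\theta=\tau\hat h^\perp$. Optimality of $\hat\beta$ gives $\Delta_n(\hat h)\le\Delta_n(\tau\hat h^\perp)$ with probability tending to one. By \eqref{eq:quad},
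\[
\omega\ip{u}{\hat h}^2-2\ip{u}{\hat h}\ip u\xi\le o_P(F).
\]
Since $\ip u\xi=O_P(1)$, the claim follows.

Thus $\Delta_n(h)=\|h-\xi\|^2-\|\xi\|^2+o_P(F)$ for both vectors. Comparing $\hat\beta$ with $\rho\zeta_{T'}$, which has at most $k$ nonzeros, gives
\begin{equation}\label{eq:compare}
\|(\hat\theta-\zeta)_T\|^2+\|\zeta_{T_-}\|^2-\|\zeta_{T_+}\|^2+\gamma\big(\Pi(|T|)-\Pi(|T'|)\big)\le o_P(F).
\end{equation}

Let $\ell=\log(ep/F)$ and $N=s+q$. By \eqref{eq:few}, $N\le2F$ with probability tending to one. In that case, for $1\le i\le N$,
\[
\Pi(N)-\Pi(N-i)-i\ell=\sum_{j=N-i+1}^{N}\log(F/j)\in\big[-i\log2,\ i\log(eF/i)\big].
\]
This is $o(F)$ when $i=o(F)$. Since $|T|=N-|T_-|$ and $|T'|=N-|T_+|$, inequality \eqref{eq:compare} becomes
\begin{equation}\label{eq:three}
\|(\hat\theta-\zeta)_T\|^2+\big(\|\zeta_{T_-}\|^2-\gamma\ell|T_-|\big)+\big(\gamma\ell|T_+|-\|\zeta_{T_+}\|^2\big)\le o_P(F).
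\end{equation}

\textbf{Step 4: the two sets of errors.} By Cauchy--Schwarz and \eqref{eq:few},
\[
\|\xi_{T_-}\|^2\le|T_-|^{1/2}\Big(\sum_{j\in S}\xi_j^4\Big)^{1/2}=o_P(F).
\]
Also $\|\theta_{T_-}\|^2\le\|\hat h\|^2=O_P(F)$ and $\ell_s\ge\ell$. Therefore
\begin{equation}\label{eq:minus}
\|\zeta_{T_-}\|^2=\|\theta_{T_-}\|^2+o_P(F)\ge(2+2\eps)\ell|T_-|-o_P(F).
\end{equation}

For any fixed $M>0$, the definition of $T_+$ gives
\[
\|\theta_{T_+}\|^2\le M|T_+|+\sum_{j\notin S}\theta_j^2\,\mathbf 1\{\xi_j^2>M\}.
\]
The first term is $o_P(F)$, and the second has expectation at most $CF/M$. Hence $\|\theta_{T_+}\|^2=o_P(F)$.

Now apply Lemma~\ref{lem:score}, with $\varsigma=1+o(1)$, to the coordinate subspace of each $U\subset S^c$ of size $i\in[K]$, at level $i\ell_i+i+t$. There are at most $e^{i\ell_i}$ sets of size $i$. So for fixed $t$ and large $n$, with probability at least $1-e^{-t}$, all these sets satisfy
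\[
\|\xi_U\|^2\le(2+\eps/2)\,i\ell_i+C(i+t).
\]
We have $i\ell_i=i\ell+i\log(F/i)$ and $|T_+|=o_P(F)$. Moreover $\|\xi_{T_+}\|^2=O_P(F)$ by (a). It follows that
\begin{equation}\label{eq:plus}
\|\zeta_{T_+}\|^2=\|\xi_{T_+}\|^2+o_P(F)\le(2+\eps/2)\ell|T_+|+o_P(F).
\end{equation}

Insert \eqref{eq:minus} and \eqref{eq:plus} into \eqref{eq:three}, and recall that $\gamma=2+\eps$:
\[
\|(\hat\theta-\zeta)_T\|^2+\frac{\eps}{2+2\eps}\|\zeta_{T_-}\|^2+\frac{\eps}{4+\eps}\|\zeta_{T_+}\|^2\le o_P(F).
\]
Since $\hat h-h'=(\hat\theta-\zeta)_T+\zeta_{T_+}-\zeta_{T_-}$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $s=s(a;2-\eps)$ and $\alpha=\ell_k^{-1/4}$. All $o(1)$ terms below are uniform in $j\le k$.

\textbf{Step 1: the prior.} Put $p_j=\lfloor p/(j\ell_j^2)\rfloor$, so that $\log p_j=(1-o(1))\ell_j$. Once $\ell_k\ge2$, the integrand below is decreasing, and
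\[
\sum_{j\le k}\frac1{j\ell_j^2}\le\int_0^k\frac{dt}{t\log^2(ep/t)}=\frac1{\ell_k}\le1 .
\]
So there are disjoint blocks $J_1,\dots,J_k\subset[p]$ with $|J_j|=p_j$. Place one nonzero coefficient in each block, independently across blocks:
\begin{itemize}
\item For $j\le s$, its position is fixed and its value is $a_j(1+\alpha U_j)$, where $U_j$ has density $\cos^2(\pi t/2)$ on $[-1,1]$.
\item For $j>s$, its value is $a_j$ and its position is uniform on $J_j$.
\end{itemize}
This prior is supported on $\Theta(a)$. We bound the Bayes risk on each block from below, after revealing all the other blocks to the estimator.

For $j>s$ we have $a_j^2\le2\sigma^2\ell_1/n\to0$. Hence all vectors in the support of the prior have norm $R+o(1)$, and this remains true when one such coefficient is shrunk toward zero. So \eqref{eq:fisher} applies uniformly to every parameter used below.

\textbf{Step 2: blocks with $j\le s$.} The van Trees inequality \citep{gl} states that the Bayes quadratic risk for a scalar parameter in a regular model is at least $1/(\bar I+I_0)$. Here $\bar I$ is the average Fisher information of the sample, and $I_0$ is that of a smooth prior density vanishing at the endpoints. In our case $\bar I\le(1+o(1))n/\sigma^2$ by \eqref{eq:fisher}. Since $a_j^2\ge a_s^2\ge\sigma^2\ell_k/n$, we also have $I_0=\pi^2/(\alpha a_j)^2=o(n)$. So the block contributes at least $(1-o(1))\sigma^2/n$.

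\textbf{Step 3: blocks with $j>s$.} Let $I$ be the random position, and let $\varpi_i$ be the posterior probability that $I=i$. The Bayes risk on the block is
\[
a_j^2\Big(1-\E\sum_i\varpi_i^2\Big)=a_j^2(1-\E\varpi_I).
\]
Let $\Pb_i$ be the law of the sample when $I=i$, let $\Pb_0$ be its law when the block is set to zero, and put $\Xi_i=\log(d\Pb_i/d\Pb_0)$. Since $\sum_i\varpi_i=1$, for every $\tau$,
\begin{equation}\label{eq:post}
\E\varpi_I=\frac1{p_j}\sum_{i\in J_j}\E_i\varpi_i\le\max_i\Pb_i(\Xi_i>\tau)+\frac{e^\tau}{p_j}.
\end{equation}
The variable $\Xi_i$ is a sum of $n$ i.i.d.\ terms, each bounded in absolute value by $a_j|\ip{x}{e_i}|$. So its variance is $O(na_j^2)=O(\ell_j)$. Its mean is a Kullback--Leibler divergence. By Taylor's formula for $\varphi$, \eqref{eq:fisher}, and the maximality of $s$,
\[
\E_i\Xi_i\le(1+o(1))\frac{na_j^2}{2\sigma^2}\le(1-\eps/2+o(1))\ell_j .
\]
Take $\tau=(1-\eps/4)\ell_j$. The first term in \eqref{eq:post} is $O(1/\ell_j)$ by Chebyshev's inequality, and the second tends to zero. So the block contributes at least $(1-o(1))a_j^2$. Summing over the blocks completes the proof.
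\end{proof}

\subsection{Verification of Table~\ref{tab}}\label{app:ex}
For standard Gaussian features, Assumption~\ref{a:tail}(i) holds with $\lambda=2$. Both losses have $L=1$.

\medskip\noindent\textbf{Logistic loss.} The model is well specified, so $\E[\psi x]=0$. By rotation invariance,
\begin{equation}\label{eq:hess}
\E[\psi^2xx^\top]=\nabla^2\cL(\beta^*)=\E\varphi''(\|\beta^*\|Z)\,(I_p-uu^\top)+\E[Z^2\varphi''(\|\beta^*\|Z)]\,uu^\top .
\end{equation}
Since $\varphi'''$ is bounded, the second-order Taylor remainder of $\cL$ is $O(\|z\|^3)$, uniformly in $p$. Both parts of Assumption~\ref{a:iso} follow.

\medskip\noindent\textbf{Hinge loss.} Let the labels follow the second row of the table, for a $k$-sparse unit vector $u$. The density of $Y$ is $g(t)=2\phi(t)\varphi'(bt)$, where $\phi$ is the standard normal density. For $z\perp u$,
\[
\cL(\alpha u+z)=\Gamma(\alpha,\|z\|),\qquad \Gamma(\alpha,\tau)=\E(1-\alpha Y-\tau Z)_+,
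\]
with $Z$ independent of $Y$. Jensen's inequality gives $\Gamma(\alpha,\tau)\ge\Gamma(\alpha,0)$. The function $\Gamma(\cdot,0)$ is convex and coercive, with slope $-\E Y<0$ at zero. So it has a minimizer $R>0$, and $\beta^*=Ru$.

Let $\Psi(t)=\E(t-Y)_+$, so that $\Psi''=g$ is bounded and continuous. For $\alpha>0$ we have $\Gamma(\alpha,\tau)=\alpha\,\E\Psi((1-\tau Z)/\alpha)$. This function is twice continuously differentiable and even in $\tau$. Its Hessian at $(R,0)$ is diagonal, with entries $g(1/R)/R^3$ and $g(1/R)/R$. This proves part (i).

Finally, take $\psi=-y\mathbf 1\{RY<1\}$. Then $\E[\psi x]=\partial_\alpha\Gamma(R,0)\,u=0$, and
\[
\E[\psi^2\ip xz^2]\le\Pb(RY<1)\|z^\perp\|^2+\ip uz^2 .
\]
This proves part (ii).

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Since $\varphi''(t)$ decreases in $|t|$, the second coefficient in \eqref{eq:hess} is at most the first. So \eqref{eq:fisher} holds, and Theorem~\ref{thm:lower} gives the lower bound.

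For the upper bound, take any sequence $\beta\in\Theta(a)$, with profile $a'$. For large $n$,
\[
s(a;2+3\eps)\le s(a';2+2\eps)\le s(a;2-\eps).
\]
The map $j\mapsto\sigma^2j/n+\sum_{i>j}a_i^2$ is nonincreasing for $j\le s(a;2-\eps)$. It changes by a factor $1+o(1)$ when $a$ is replaced by $a'$. Hence
\[
(1-o(1))\,\Phi(a;2-\eps)\le\Phi(a';2+2\eps)\le(1+o(1))\,\Phi(a;2+3\eps).
\]
Apply Theorem~\ref{thm:exact} along a sequence that approaches the supremum.
\end{proof}

\end{document}
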